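# The order of local polynomial density estimators on curved cusps

Claude

*Autonomous unpublished manuscript*

**Abstract.** A local polynomial estimator of degree $m$ is expected to exploit $m+1$ derivatives. This paper asks whether a complicated domain can raise that number, and shows that it can. We estimate a density at the tip of a sector of width $x^k$ bent along a smooth arc. For every arc, every dimension and almost every $k$, we determine the exact order of the risk and the largest smoothness for which degree $m$ is minimax. On a straight sector this smoothness is $m+1$. On a generic planar sector with $k\ge9$ it is $\sqrt k\,m+O(1)$, so smoothness $s$ requires only degree $s/\sqrt k+O(1)$. For $k$ below the fourth power of the golden ratio, it is given by an exact formula in Fibonacci numbers. On sufficiently thin generic sectors of $\mathbb R^d$ it equals $\binom{m+d}{d}$. We also find the order of the smallest eigenvalue of the local Gram matrix.

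## 1. Introduction

The degree of a local polynomial estimator is usually chosen by a simple rule: smoothness $s$ requires degree at least $s-1$. Symmetry can give one more order at an interior point, but this gain is lost at the boundary (Fan and Gijbels, 1996). Most work on difficult supports aims to show that the rule survives. For an endpoint, see Cheng, Fan and Marron (1997) and Cattaneo, Jansson and Ma (2020). Gaïffas (2005) treats a vanishing design, and Bickel and Li (2007) a design on a manifold.

Bertin, Klutchnikoff and Ouimet (2025), hereafter BKO, defined local polynomial density estimators on arbitrary known domains. Their model of a complicated domain is the sector $\{0\le x\le1,\ 0\le y\le x^k\}$, on which they found the minimax rate for $s\le1$. Bertin and Klutchnikoff (2026) replaced their eigenvalue bounds by Christoffel functions and obtained the rate for every $s$. In both papers the bias bound carries the exponent $\min(m+1,s)$, and the geometry of the domain can only make it worse.

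The present paper asks whether the geometry can make it better. Bend the sector into $\{0\le y-x^2\le x^3\}$. On this set the linear function $y$ equals $x^2+O(x^3)$, so a local linear fit does the work of a local quadratic one. In general, a polynomial of degree $m$ in the plane has about $m^2/2$ coefficients, and a thin curved domain lets it spend them on additional powers of $x$. How many orders are gained?

We reduce this question to a finite computation on Taylor series (Theorem 4.1) and then carry the computation out. For a generic planar arc and almost every $k$, the number of derivatives exploited per unit of degree has the following limit as $m\to\infty$. Here $\phi$ is the golden ratio and $(F_r)_{r\ge0}=(1,1,2,5,13,\dots)$ lists every second Fibonacci number.

| Width exponent | Derivatives per degree |
|---|---|
| $1<k<\phi^4$ | $\max_r\min(F_{r+1}/F_r,\ kF_r/F_{r+1})$ |
| $\phi^4\le k\le7$ | $3k/(k+1)$ |
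| $k\ge9$ | $\sqrt k$ |

To our knowledge, neither this gain nor its link with algebraic geometry has been noticed. The algebraic tools have a history, and we credit it here although we prove everything we need.

- Spaces of initial forms appear in de Boor and Ron (1990), and along curves in Bos and Calvi (2008).
- The limit above is a Seshadri constant in the spirit of Demailly (1992). Its relation to the constant $\mu$ of Section 4.2 is known for divisorial valuations (Galindo et al., 2022). The polygon in Lemma 5.5 is a Newton–Okounkov body (Ciliberto et al., 2017), and our differentiation argument follows an idea of Ein, Küchle and Lazarsfeld (1995).
- Dumnicki et al. (2017) computed $\mu$ for very general arcs and $k\le64/9$, using the curves of Orevkov (2002). The same Fibonacci staircase occurs in McDuff and Schlenk (2012), and its lattice point count is due to Cristofaro-Gardiner and Kleinman (2020).
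- Lemma 5.7 adapts the degeneration by theta functions with which OpenAI (2026) proved Nagata's conjecture; see also Tevelev (2026) and Bruce (2026). We claim no priority for that method or for its consequence $\mu=\sqrt k$.

Section 2 describes the framework and Section 3 the estimators. Section 4 states the results. Section 5 contains the technical lemmas and Section 6 the remaining proofs.

## 2. Framework

### 2.1. Curved sectors

Let $d\ge2$ and write $u=(x,y)\in\mathbb R\times\mathbb R^{d-1}$. Fix $k\in(1,\infty)^{d-1}$ and a $C^\infty$ arc $\xi:\mathbb R\to\mathbb R^{d-1}$ with $\xi(0)=\xi'(0)=0$. Put
$$
\mathcal D=\mathcal D_{k,\xi}=\{0\le x\le1,\ \ 0\le y_l-\xi_l(x)\le x^{k_l}\text{ for all }l\},\qquad \kappa=1+\sum_l k_l .
$$
Choose $\rho\in(0,1/2]$ so that $\|u\|_\infty=x$ on $\mathcal D\cap\{x\le\rho\}$. For $h\le\rho$, the neighborhood $\mathcal V(h)=\mathcal D\cap[-h,h]^d$ has volume $h^\kappa/\kappa$. Let $\pi_h$ be the uniform probability on it.

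**Definition 1.** The exponent $k$ is *nonresonant* if its components are algebraically independent over $\mathbb Q$. The arc is *generic* if its Taylor coefficients at $0$, of orders from $2$ to $\max(5,k_1,\dots,k_{d-1})$, are algebraically independent over $\mathbb Q$.

Both properties hold for almost every value of the parameters. In the plane, nonresonant means transcendental.

### 2.2. Hölder-type classes

We observe independent $X_1,\dots,X_n$ with density $f$ on $\mathcal D$ and estimate $f(0)$. As in BKO, a density belongs to $\Sigma(s,L)$ if some polynomial $q$ of degree less than $s$ satisfies
$$
|f(u)-q(u)|\le L\|u\|_\infty^s,\qquad u\in\mathcal V(\rho).
$$
The risk is the root mean squared error at $0$. Implied constants may depend on $k,\xi,\rho,m,s,L$, but never on $n$ or $h$.

## 3. Statistical procedure

### 3.1. Local polynomial estimators

Let $\mathcal P_m$ be the space of polynomials of degree at most $m$, and $D_m=\binom{m+d}d$ its dimension. Let $K_h\in\mathcal P_m$ satisfy $\int pK_h\,d\pi_h=p(0)$ for all $p\in\mathcal P_m$. The estimator of BKO is
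$$
\hat f_{m,h}(0)=\frac{\kappa}{nh^\kappa}\sum_{i=1}^nK_h(X_i)\mathbf 1_{\mathcal V(h)}(X_i).
$$
Its bias is $B_h(f)$, where $B_h(g)=\int gK_h\,d\pi_h-g(0)$. Let $\mathcal R_n(m,h)$ be its maximal risk over $\Sigma(s,L)$.

**Definition 2.** The *order* $s_m^\star$ is the supremum of those $s$ for which $\inf_{h\le\rho}\mathcal R_n(m,h)$ attains the minimax rate over $\Sigma(s,L)$ for every $L$.

### 3.2. Leading exponents

Put $w=y-\xi(x)$, and expand each polynomial in a formal Taylor series in $(x,w)$. Give the monomial $\chi_\alpha=x^iw^j$, where $\alpha=(i,j)\in\mathbb N_0\times\mathbb N_0^{d-1}$, the weight $[\alpha]=i+k\cdot j$. Order exponents by weight, and break ties lexicographically in $j$, smaller $j$ first.

For a nonzero series $g$, let $\nu(g)$ be its least exponent and $v(g)=[\nu(g)]$. The initial form $\operatorname{in}(g)$ is the sum of its terms of weight $v(g)$. Under products, $\nu$ and $v$ add and initial forms multiply. Define
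$$
S_m=\{\nu(p):0\ne p\in\mathcal P_m\},\qquad \sigma_m=\min_{\alpha\notin S_m}[\alpha],\qquad \mu_m=\max_{\alpha\in S_m}[\alpha].
$$
Gaussian elimination shows that $S_m$ has $D_m$ elements. It provides a basis $(\psi_\alpha)_{\alpha\in S_m}$ of $\mathcal P_m$ with $\nu(\psi_\alpha)=\alpha$ and $\psi_0=1$. These definitions also make sense for formal arcs and polynomials with complex coefficients.

## 4. Main results

### 4.1. General results

**Theorem 4.1 (Risk and order).** *The minimax rate over $\Sigma(s,L)$ is $n^{-s/(2s+\kappa)}$. For all $n\ge1$ and $h\in(0,\rho]$,*
$$
h^{\min(s,\mu_m+1)}+(nh^\kappa)^{-1/2}\ \lesssim\ \mathcal R_n(m,h)\ \lesssim\ h^{\min(s,\sigma_m)}+(nh^\kappa)^{-1/2}.
$$
*Consequently $m+1\le\sigma_m\le s_m^\star\le\mu_m+1$. If $k$ is nonresonant, the upper bound on the risk is also a lower bound, and $s_m^\star=\sigma_m$.*

The rate agrees with that of Bertin and Klutchnikoff (2026) for straight sectors, and its lower bound is a case of their Proposition 4.2. The new part is the exponent of the bias. For $\xi=0$ we have $S_m=\{|\alpha|\le m\}$ and $\sigma_m=m+1$, so the gain comes entirely from bending.

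**Remark 1.** Nonresonance cannot be dropped. Take $d=2$, $k=3$, $\xi=x^2$ and $m=2$. The initial forms are spanned by $1,x,x^2,x^3,x^4,w$, so $\sigma_2=\mu_2=4$. Averaging over $0\le w\le x^3$ turns $w$ and $xw$ into $x^3/2$ and $x^4/2$. The limit kernel of Lemma 5.2 therefore depends on $x$ alone and also annihilates $xw$. Since all expansions are in integer powers of $h$, the bias at any polynomial is $O(h^5)$, and $s_2^\star=5$.

BKO leave open the asymptotic behavior of the ratio $W_h/\lambda_\gamma$ in their bounds. Its inverse is the smallest eigenvalue of the Gram matrix of the monomials $(u/h)^\beta$, $|\beta|\le m$, in $L^2(\pi_h)$. On curved sectors the same formalism gives the answer. Write $\operatorname{ord}(p)$ for the usual order of vanishing at $0$.

**Proposition 4.2 (Smallest eigenvalue).** *We have $W_h/\lambda_\gamma\asymp h^{-2e_m}$, where $e_m=\max\{v(p)-\operatorname{ord}(p):0\ne p\in\mathcal P_m\}$. If $d=2$, then*
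$$
(1-1/k)(\sigma_m-k)\le e_m\le(1-1/k)\mu_m .
$$

### 4.2. Planar sectors

Let $d=2$ and put $\mu=\sup v(p)/\deg p$, the supremum being over nonconstant polynomials.

**Theorem 4.3 (Large degrees).** *For every arc and every $k>1$, we have $\sqrt k\le\mu<\infty$ and*
$$
km/\mu-O(\sqrt m)\le\sigma_m\le km/\mu+k .
$$

For nonresonant $k$, no arc can therefore provide more than $\sqrt k$ derivatives per degree asymptotically.

Let $F_0=F_1=1$ and $F_{r+1}=3F_r-F_{r-1}$, so that $F_{r-1}F_{r+1}=F_r^2+1$. Put $\tau_0=1$ and $\tau_r=F_{r+1}/F_{r-1}$. The sequence $(\tau_r)=(1,2,5,13/2,34/5,\dots)$ increases to $\phi^4\approx6.854$. Let $a_2,a_3,\dots$ be the Taylor coefficients of $\xi$, and consider the condition
$$
a_2\neq0,\qquad a_2^2a_5-3a_2a_3a_4+2a_3^3\ne0. \tag{4.1}
$$
It says that the tip is not an inflection point and that the osculating conic has the least possible contact. Generic arcs satisfy it.

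**Theorem 4.4 (Fibonacci staircase).** *Assume (4.1).*

1. *If $\tau_r\le k<\tau_{r+1}$, then for every $m$,*
$$
\sigma_m=\min\{i+kj:(i,j)\in\mathbb N_0^2,\ \ F_r^2\,i+F_{r+1}^2\,j>F_rF_{r+1}m\}.
$$
*In particular, $\sigma_m/m\to\min(F_{r+1}/F_r,\ kF_r/F_{r+1})$.*

2. *If $\phi^4\le k\le7$, then $\sigma_m=3km/(k+1)+O(\sqrt m)$.*

For example, let $k=2\pi$. The degrees $1,2,3,4,5$ then have orders $3,\ 6,\ 8,\ 4+2\pi,\ 13$. On the straight sector their orders are $2,3,4,5,6$.

**Theorem 4.5 (Thin sectors).** *Let $k\ge9$, resonant or not, and let $\xi$ be generic. For every $m$,*
$$
\sqrt k\,m-k-1\le s_m^\star\le\sqrt k\,m+1 .
$$
*The least degree that attains the minimax rate over $\Sigma(s,L)$ is $s/\sqrt k+O(1)$ as $s\to\infty$. Moreover, $e_m=(k-1)m/\sqrt k+O(1)$.*

On the straight sector $e_m=(k-1)m$. For large degrees, bending thus divides both the required degree and the exponent of ill-conditioning by $\sqrt k$.

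**Remark 2.** Two cases are not made explicit. For $7<k<9$, Theorems 4.1 and 4.3 apply, but we do not evaluate $\mu$; see Dumnicki et al. (2017) for partial results and a conjecture. For resonant $k<9$, we only place $s_m^\star$ between $\sigma_m$ and $\mu_m+1$.

### 4.3. Extension to higher dimensions

**Proposition 4.6.** *For every arc, $\sigma_m\le\min\{D_m,\ (m+d)(k_1\cdots k_{d-1})^{1/d}\}$. For a generic arc, the following hold.*

1. *If $\min_lk_l\ge D_m$, then $\sigma_m=D_m$.*
2. *If $\min_lk_l\ge r^d$ for an integer $r\ge2$, then $\sigma_m\ge r^{d-1}(m-dr)$.*

By item 1, the local linear estimator is minimax for every $s\le d+1$ on a generic sector with $\min_l k_l\ge d+1$. By item 2, if all the exponents equal a large number $k$, each degree is asymptotically worth about $k^{1-1/d}$ derivatives.

## 5. Preliminary technical lemmas

**Lemma 5.1.**

(a) *We have $\mu_m\le a$ if and only if truncation to weights $\le a$ is injective on $\mathcal P_m$. We have $\sigma_m\ge a$ if and only if truncation to weights $<a$ is surjective on $\mathcal P_m$. In particular, $\sigma_m\ge m+1$, and $\sigma_m$ is nondecreasing in each $k_l$.*

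(b) *If $(i,j)\in S_m$ and $0\le j'\le j$ componentwise, then $(i,j')\in S_m$.*

(c) *Initial forms depend only on the Taylor coefficients of $\xi$ of order at most $\max_lk_l$.*

(d) *Generic arcs maximize $\sigma_m$ and minimize $\mu_m$ among all complex formal arcs.*

*Proof.* (a) The first equivalence restates the definition. If all exponents of weight $<a$ lie in $S_m$, the corresponding $\psi_\alpha$ form a triangular system, which gives surjectivity. Conversely, a polynomial with truncation $\chi_\alpha$ has leading exponent $\alpha$. Any series differs from its Taylor polynomial of degree $m$ in $(x,y)$ by terms of weight at least $m+1$, so $\sigma_m\ge m+1$. Increasing $k_l$ only removes monomials from the truncation.

(b) The operator $\partial_{y_l}$ preserves $\mathcal P_m$ and acts on series as $\partial_{w_l}$.

(c) Changing higher coefficients changes $w_l$ by terms of weight greater than $k_l$.

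(d) By (c), replace $\xi$ by its Taylor polynomial. The matrices of the truncation maps then have entries that are integer polynomials in its coefficients. A minor that is nonzero for some complex arc is nonzero for every generic arc. ∎

Let $\pi$ be the uniform probability on the straight sector $\mathcal D_{k,0}$. The map $\Lambda_h(x,w)=(hx,\ \xi(hx)+(h^{k_l}w_l)_l)$ carries $\pi$ to $\pi_h$. Let $\mathcal I_m$ be the span of the forms $\operatorname{in}(\psi_\alpha)$. Let $K_0\in\mathcal I_m$ represent evaluation at $0$ on $\mathcal I_m\subset L^2(\pi)$.

**Lemma 5.2.** *The Gram matrices $M_h$ of $(h^{-[\alpha]}\psi_\alpha)_{\alpha\in S_m}$ in $L^2(\pi_h)$, and their inverses, are bounded for $h\in(0,\rho]$. The functions $K_h\circ\Lambda_h$ are uniformly bounded and converge uniformly to $K_0$ as $h\to0$. For each nonzero polynomial $g$ with $g(0)=0$,*
$$
h^{-v(g)}B_h(g)\longrightarrow\int\operatorname{in}(g)K_0\,d\pi. \tag{5.1}
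$$

*Proof.* By Taylor's formula, $h^{-v(g)}g\circ\Lambda_h\to\operatorname{in}(g)$ uniformly, for every nonzero polynomial $g$. The forms $\operatorname{in}(\psi_\alpha)$ have distinct leading exponents, so they are linearly independent. Hence $M_h$ extends to a continuous family of positive definite matrices on $[0,\rho]$. Since $\psi_\alpha(0)=0$ for $\alpha\ne0$, the coordinates of $K_h$ in this basis form the column of $M_h^{-1}$ indexed by $0$. All the assertions follow. ∎

**Lemma 5.3.** *Let $k$ be nonresonant, and let $\beta$ be the exponent of weight $\sigma_m$. Then $\int\chi_\beta K_0\,d\pi\ne0$.*

*Proof.* Distinct exponents have distinct weights, so $\mathcal I_m$ is spanned by the $\chi_\alpha$ with $\alpha\in S=S_m$. The integral equals $(\Pi\chi_\beta)(0)$, where $\Pi$ is the orthogonal projection onto this span.

Freeze $S$ and $\beta=(i_0,j_0)$, and let the exponent of the straight sector vary over $k'\in[0,\infty)^{d-1}$. We have
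$$
\int_{\mathcal D_{k',0}}x^iw^j\,dx\,dw=\Big\{\Big(i+1+\sum_lk'_l(j_l+1)\Big)\prod_l(j_l+1)\Big\}^{-1}.
$$
By Cramer's rule, $(\Pi\chi_\beta)(0)$ is a rational function of $k'$ over $\mathbb Q$, regular on $[0,\infty)^{d-1}$. As $k$ is nonresonant, it suffices to show that this function is nonzero at $k'=0$. There the sector is the unit cube.

Let $L_j(w)$ be the products of monic Legendre polynomials on $[0,1]$, and put $R_j=\{i:(i,j)\in S\}$. By Lemma 5.1(b), the span is the orthogonal sum of the spaces $L_j\cdot\operatorname{span}\{x^i:i\in R_j\}$. Every exponent lighter than $\beta$ lies in $S$, so $x^{i_0}(w^{j_0}-L_{j_0})$ belongs to the span. Therefore
$$
\chi_\beta-\Pi\chi_\beta=L_{j_0}(w)\,U(x),
$$
where $U$ is $x^{i_0}$ minus its projection in $L^2[0,1]$ onto the powers indexed by $R_{j_0}$.

The choice of $\beta$ also gives $0\in R_{j_0}\cup\{i_0\}$. If $U(0)=0$, then $U$ is a nonzero combination of $|R_{j_0}|$ powers that is orthogonal to $|R_{j_0}|$ powers. This is impossible, because square Cauchy matrices $(1/(i+i'+1))$ are invertible. Finally $L_{j_0}(0)\ne0$ and $\chi_\beta(0)=0$, so $(\Pi\chi_\beta)(0)\neq0$. ∎

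In the rest of this section, $d=2$.

**Lemma 5.4.** *Let $p,q$ be coprime nonconstant polynomials with $p(0)=0$. For every series $g$, the series $q-gp$ is nonzero and*
$$
v(p)\,v(q-gp)\le k\deg p\deg q .
$$

*Proof.* Let $R=\mathbb R[[x,w]]$ and $q'=q-gp$. By Bézout's theorem, $I=\dim R/(p,q')\le\deg p\deg q$. In particular $q'\ne0$. Put $a=v(p)$ and $b=v(q')$.

Let $R_\sigma$ be the quotient of $R$ by the series of weight at least $\sigma$. Its dimension is $N(\sigma)=\#\{\alpha:[\alpha]<\sigma\}$. Consider the map
$$
R_{\sigma-a}\oplus R_{\sigma-b}\to R_\sigma,\qquad(g_1,g_2)\mapsto g_1p+g_2q'.
$$
Its cokernel has dimension at most $I$. Its kernel contains a copy of $R_{\sigma-a-b}$, through $g_3\mapsto(g_3q',-g_3p)$. Thus, for every $\sigma$,
$$
I\ge N(\sigma)-N(\sigma-a)-N(\sigma-b)+N(\sigma-a-b).
$$
Integrating against $ze^{-z\sigma}d\sigma$ on $(0,\infty)$ gives
$$
I\ge\frac{(1-e^{-az})(1-e^{-bz})}{(1-e^{-z})(1-e^{-kz})}.
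$$
Letting $z\to0$ yields $I\ge ab/k$. ∎

**Lemma 5.5.** *If $p$ is irreducible and $v(p)\ge\sqrt k\deg p$, then $\mu=v(p)/\deg p$. In all cases $\sqrt k\le\mu<\infty$, and there is a convex polygon $Q$ of area $1/2$ such that:*

- *$S_m\subset mQ$ for every $m$;*
- *$Q$ contains the triangle $\Delta=\{\alpha\in[0,\infty)^2:[\alpha]\le k/\mu\}$, and coincides with it along at least one coordinate axis.*

*Proof.* Given such a $p$, Lemma 5.4 shows that every nonconstant $q$ coprime to $p$ satisfies
$$
v(q)/\deg q\le k\deg p/v(p)\le\sqrt k. \tag{5.2}
$$
Factorization into irreducibles gives the first claim.

If $\mu>\sqrt k$, such a $p$ exists, again by factorization, so $\mu$ is finite. The $D_m$ points of $S_m$ have weight at most $\mu m$. Hence $D_m\le\mu^2m^2/(2k)+O(m)$, which gives $\mu\ge\sqrt k$.

If $\mu=\sqrt k$, take $Q=\Delta$. Otherwise let $Q$ be the convex hull of $\Delta$ and the point $(a,b)=\nu(p)/\deg p$. Its vertices are among $(0,0)$, $(k/\mu,0)$, $(a,b)$ and $(0,1/\mu)$. Its area is $(kb+a)/(2\mu)=1/2$, and $(a,b)$ lies on at most one axis.

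Write a nonzero element of $\mathcal P_m$ as $p^eq$ with $q$ coprime to $p$. By (5.2), $\nu(q)\in(\deg q)\Delta$. By convexity, $\nu(p^eq)\in mQ$. ∎

In the next lemma, a subscript indicates the value of $k$ used for the weights.

**Lemma 5.6.** *Assume (4.1). There is an irreducible cubic $G$ with $\operatorname{in}_k(G)=xw$ for $1<k<7$ and $v_7(G)=8$. For each $r\ge1$, there is a polynomial $p_r$ of degree at most $F_r$ with*
$$
\operatorname{in}_{\tau_r}(p_r)=A_rw^{F_{r-1}}+B_rx^{F_{r+1}},\qquad A_rB_r\ne0. \tag{5.3}
$$

*Proof.* Note that (5.3) forces $\operatorname{in}_k(p_r)$ to be the first term for $k<\tau_r$, and the second for $k>\tau_r$. Take
$$
p_1=y,\qquad p_2=y-a_2x^2-\frac{a_3}{a_2}xy-\frac{a_2a_4-a_3^2}{a_2^3}y^2 .
$$
Then $\operatorname{in}_2(p_1)=w+a_2x^2$ and $\operatorname{in}_5(p_2)=w+a_2^{-2}(a_2^2a_5-3a_2a_3a_4+2a_3^3)x^5$. The conic $p_2$ is irreducible, since $v_5\le2$ on nonzero affine functions.

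*The cubic.* As $D_3=10$, some nonzero $G\in\mathcal P_3$ has no terms in $1,x,\dots,x^7,w$. Suppose that it also has no term in $xw$. Then $v_5(G)\ge7$, and Lemma 5.4 shows that $p_2$ divides $G$. The quotient is affine with $v_5\ge2$, so it is a multiple of $y$. But then $G$ has a term in $x^7$, a contradiction.

Normalize the coefficient of $xw$ to $1$. The claims on the weights follow. For $k=6$, the polynomials $1,x,y,xy,y^2,p_2$ show that $S_2=\{(i,0):i\le5\}$. Since $\nu(G)=(1,1)$, the polynomial $G$ is not a product of elements of $\mathcal P_2$. It is therefore an irreducible cubic.

*The induction.* Let $r\ge2$ and write $(a',a,b,c,c')=(F_{r-2},\dots,F_{r+2})$. First use the weights $k=\tau_{r-1}=b/a'$.

The identities $a'+b=3a$ and $a'b=a^2+1$ show that $a'$ and $b$ are coprime, because $3\nmid a^2+1$. So $\operatorname{in}(p_{r-1})$ is irreducible. Exactly one irreducible factor $\tilde p$ of $p_{r-1}$ therefore vanishes at $0$, and it has this initial form up to a constant. It does not divide $p_r$, whose initial form is $A_rw^a$. Lemma 5.4 gives $b\cdot ak\le kb\deg\tilde p$. Hence $p_{r-1}$ is irreducible of degree $a$.

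Put $P=p_r^3+\lambda G^b$, with $\lambda=A_r^3B_{r-1}/A_{r-1}$. Then $\deg P\le3b$ and
$$
\operatorname{in}(P)=w^b(A_r^3w^{a'}+\lambda x^b)=g\cdot\operatorname{in}(p_{r-1}),\qquad g=A_r^3w^b/A_{r-1}.
$$
Thus $P-gp_{r-1}$ vanishes or has weight greater than $3ak$. If $P$ and $p_{r-1}$ were coprime, Lemma 5.4 would make it nonzero of weight at most $3ak$. So $p_{r+1}=P/p_{r-1}$ is a polynomial, of degree at most $3b-a=c$.

Now use the weights $k=\tau_{r+1}=c'/b$. Since $3c=b+c'$, we have $\operatorname{in}(P)=x^b(B_r^3x^{c'}+\lambda w^b)$, while $\operatorname{in}(p_{r-1})=B_{r-1}x^b$. Division gives (5.3) for $r+1$. ∎

We will use the following consequence of the Vandermonde determinant.

> **(V)** A nonzero combination of $e$ distinct integer powers of $1+x$ vanishes at $x=0$ to order less than $e$.

**Lemma 5.7.** *Let $m\ge1$ and let $W>3$ be irrational. There is a set $T\subset\mathbb N_0^2$ with*
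$$
\{i+W^2j\le Wm-W^2-1\}\subset T\subset\{i+W^2j\le Wm\} \tag{5.4}
$$
*and a complex arc for which $\mu_m\le\max_{\alpha\in T}[\alpha]$ and $\sigma_m\ge\min_{\alpha\notin T}[\alpha]$.*

*Proof.* Say that a family of $|T|$ series in $(x,w)$ *fits* $T$ if its matrix of coefficients indexed by $T$ is invertible. This property is open under convergence of coefficients.

*Step 1: a monomial model.* Put $\theta=W/3-1$ and $N_j=3(m-3j)$. Let
$$
A=\{(l,j)\in\mathbb Z^2:0\le j\le m/3,\ \ \theta N_j\le l\le(\theta+1)N_j\}.
$$
Row $j$ has $N_j$ points if $N_j>0$, and one point if $N_j=0$. Summing gives $|A|=D_m$. Let $n_l$ be the number of points in column $l$, and put $r_j=\#\{l:n_l>j\}$. Define $T=\{(i,j)\in\mathbb N_0^2:i<r_j\}$, so that $|T|=D_m$.

The set $A$ consists of the lattice points of the triangle with vertices $(3\theta m,0)$, $(Wm,0)$ and $(0,m/3)$. The length of its vertical chord at $l$ rises linearly from $0$ to $m/W$ on $[0,3\theta m]$. It then falls linearly to $0$ at $l=Wm$. So this length is at least $j$ on an interval of length $Wm-W^2j$, which is empty if that number is negative.

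If $n_l>j$, the chord has length at least $j$. If it has length at least $j+1$, then $n_l>j$. Hence $i<r_j$ implies $i\le Wm-W^2j$, and $i\ge r_j$ implies $i+1>Wm-W^2(j+1)$. This proves (5.4).

The functions $(1+x)^l(1+w)^j$, for $(l,j)\in A$, fit $T$. Indeed, write a nontrivial combination as $\sum_l(1+x)^lf_l(w)$, and let $j_0$ be the least order of vanishing of the $f_l$. By (V), each $f_l$ of order $j_0$ has $n_l>j_0$. The coefficient of $w^{j_0}$ is thus a nonzero combination of at most $r_{j_0}$ powers of $1+x$. By (V) again, it has a nonzero term $x^i$ with $i<r_{j_0}$.

*Step 2: theta functions.* For $t\in(0,1)$, let $\Theta_N$ be the space of holomorphic functions on $\mathbb C^*$ such that $\vartheta(t\zeta)=(t^\theta/\zeta)^N\vartheta(\zeta)$. For $N\ge1$, comparison of Laurent coefficients gives the basis
$$
\vartheta_{l,N}(\zeta)=\sum_{a\in\mathbb Z}t^{a(l-\theta N)+Na(a-1)/2}\,\zeta^{l+aN},\qquad\theta N<l<(\theta+1)N .
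$$
Put $\vartheta_{0,0}=1$. The exponent of $t$ is positive for $a\ne0$, so $\vartheta_{l,N}\to\zeta^l$ locally uniformly as $t\to0$. Fix $t$ so small that the functions $\vartheta_{l,N_j}(1+x)(1+w)^j$, for $(l,j)\in A$, fit $T$.

*Step 3: a plane cubic.* The space $\Theta_N$ consists of the sections of the $N$th power of a line bundle of degree one on the elliptic curve $\mathbb C^*/t^{\mathbb Z}$. A basis $Z:\mathbb C^*\to\mathbb C^3$ of $\Theta_3$ therefore embeds this curve as a smooth projective cubic $\{E=0\}$.

Composition with $Z$ maps the forms of degree $e\ge1$ into $\Theta_{3e}$, and its kernel consists of the multiples of $E$. The image has dimension $3e$, so the map is onto. For $(l,j)\in A$, choose a form $H_{l,j}$ of degree $m-3j$ with $H_{l,j}\circ Z=\vartheta_{l,N_j}$.

Near $\zeta=1$, choose a holomorphic vector $V(\zeta)$ with $dE_{Z(\zeta)}(V(\zeta))=1$. Put
$$
\Psi_\varepsilon(x,w)=Z(1+x)+\varepsilon(1+w)V(1+x).
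$$
Then $E\circ\Psi_\varepsilon=\varepsilon(1+w)+O(\varepsilon^2)$. As $\varepsilon\to0$,
$$
\varepsilon^{-j}(E^jH_{l,j})\circ\Psi_\varepsilon\longrightarrow\vartheta_{l,N_j}(1+x)(1+w)^j
$$
uniformly near the origin. Also, $Z$ and $Z'$ span $\ker dE$. At the origin,
$$
\det(\Psi_\varepsilon,\partial_x\Psi_\varepsilon,\partial_w\Psi_\varepsilon)=\varepsilon\det(Z,Z',V)+O(\varepsilon^2),
$$
which is nonzero for small $\varepsilon\ne0$. Fix a small $\varepsilon\ne0$ and write $\Psi=\Psi_\varepsilon$. The $T$-coefficients of $H\circ\Psi$ then define a bijection from the forms $H$ of degree $m$ onto $\mathbb C^T$.

*Step 4: the arc.* After a linear change of $\mathbb C^3$, we have $\Psi=U\cdot(1,X,Y)$. Here $U(0)=1$, and $X-x$ and $Y-w$ vanish to second order. The image of $\{w=0\}$ is a graph $Y=\xi(X)$ with $\xi(0)=\xi'(0)=0$.

The function $Y-\xi(X)$ equals $w$ times a series with constant term $1$. So $U$, $X$ and $Y-\xi(X)$ have initial forms $1$, $x$ and $w$. Consequently, for $p\in\mathcal P_m$, the series $U^mp(X,Y)$ has the same initial form as $p$ has for the arc $\xi$.

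These series are exactly the $H\circ\Psi$. Each nonzero one has a nonzero coefficient in $T$, which bounds $\mu_m$. If $[\alpha]<\min_{\alpha'\notin T}[\alpha']$, choose the series whose only nonzero $T$-coefficient is at $\alpha$. Its leading exponent is $\alpha$, which bounds $\sigma_m$. ∎

## 6. Proofs of the propositions and theorems

**Proof of Theorem 4.1.** *Upper bound.* Let $f\in\Sigma(s,L)$, with approximating polynomial $q$. Since $\int_{\mathcal V(\rho)}|q|\le1+L$, the coefficients of $q$ are bounded uniformly over the class. So is $f$ on $\mathcal V(\rho)$. By Lemma 5.2, the variance is $O(1/(nh^\kappa))$ and $B_h(f-q)=O(h^s)$.

By Lemma 5.1(a), each monomial of $q$ can be written $p+g$, with $p\in\mathcal P_m$ and either $g=0$ or $v(g)\ge\sigma_m$. Since $B_h(p)=0$, Lemma 5.2 gives $B_h(q)=O(h^{\sigma_m})$.

*Lower bounds.* The uniform density $f_0=\kappa$ belongs to the class. Since $\int K_h^2\,d\pi_h\ge1$, the variance under $f_0$ is at least $\kappa^2(h^{-\kappa}-1)/n\gtrsim1/(nh^\kappa)$.

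Let $g$ be a measurable function bounded by $M$ on $\mathcal D$. Suppose that on $\mathcal V(\rho)$ it is within $M\|u\|_\infty^s$ of a polynomial of degree less than $s$. Put
$$
f_g=f_0+\eta\Big(g-\int_{\mathcal D}gf_0\Big),\qquad\eta=\frac{\min(L,1)}{M}.
$$
As $\kappa>2$, we have $f_g\in\Sigma(s,L)$. The bias at $f_g$ is $\eta B_h(g)$. We make three choices of $g$.

First, take $g=\|u\|_\infty^s\operatorname{sign}(K_h)\mathbf 1_{\mathcal V(h)}$. Then $B_h(g)=h^s\int x^s|K_h\circ\Lambda_h|\,d\pi$. The integral is positive and continuous in $h$, with a positive limit at $0$. So the maximal bias is $\gtrsim h^s$ on $(0,\rho]$. This also proves the remaining lower bounds when $h$ is bounded away from $0$.

Second, $\int xK_0^2\,d\pi>0$. Hence $\int x\operatorname{in}(\psi_\alpha)K_0\,d\pi\ne0$ for some $\alpha\in S_m$. With $g=x\psi_\alpha$, (5.1) gives $|B_h(g)|\gtrsim h^{\mu_m+1}$ for small $h$.

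Third, let $k$ be nonresonant, and let $\beta=(i_0,j_0)$ be as in Lemma 5.3. Take $g=x^{i_0}(y-\tilde\xi(x))^{j_0}$, where $\tilde\xi$ is the Taylor polynomial of $\xi$ of order $\lfloor\max_lk_l\rfloor$. Then $\operatorname{in}(g)=\chi_\beta$. Lemma 5.3 and (5.1) give $|B_h(g)|\gtrsim h^{\sigma_m}$ for small $h$.

*Minimax rate.* Let $h=\rho n^{-1/(2s+\kappa)}$. For $s\le\sigma_m$, and in particular for $m\ge s-1$, this bandwidth achieves the rate $n^{-s/(2s+\kappa)}$.

Conversely, take $g=(h^s-\|u\|_\infty^s)_+$. Then $f_g(0)-f_0(0)\gtrsim h^s$ and $n\chi^2(f_g,f_0)\lesssim nh^{2s+\kappa}\le1$. The two-point bound (Tsybakov, 2009, Section 2.4) shows that no estimator has a faster rate.

Finally, $\inf_h\{h^a+(nh^\kappa)^{-1/2}\}\gtrsim n^{-a/(2a+\kappa)}$, which is slower than the minimax rate when $a<s$. This gives the claims on $s_m^\star$. ∎

**Proof of Proposition 4.2.** Let $|\cdot|$ denote the Euclidean norm of the coefficients. Then
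$$
W_h/\lambda_\gamma=\max_{0\ne p\in\mathcal P_m}\frac{|p(h\,\cdot)|^2}{\|p\|^2_{L^2(\pi_h)}} .
$$
For fixed $p$, we have $|p(h\,\cdot)|\asymp h^{\operatorname{ord}(p)}$ and $\|p\|_{L^2(\pi_h)}\asymp h^{v(p)}$. This gives the lower bound.

For the upper bound, write $p=\sum c_\alpha h^{-[\alpha]}\psi_\alpha$. Lemma 5.2 gives $\|p\|_{L^2(\pi_h)}\asymp|c|$, whereas $|p(h\,\cdot)|\lesssim|c|h^{-e_m}$.

Let $d=2$. The order of vanishing is the same in the coordinates $(x,w)$, so $\operatorname{ord}(p)\ge v(p)/k$. This bounds $e_m$ from above. If $j$ is the largest integer with $kj<\sigma_m$, then $(0,j)\in S_m$ and $\operatorname{ord}(\psi_{(0,j)})\le j$. Hence $e_m\ge(k-1)j\ge(1-1/k)(\sigma_m-k)$. ∎

**Proof of Theorem 4.3.** The bounds on $\mu$ are in Lemma 5.5. On an axis where $Q$ and $\Delta$ coincide, the first lattice point outside $mQ$ has weight at most $km/\mu+k$. This proves the upper bound.

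For the lower bound, Lemma 5.1(c) lets us assume that $\xi$ is a polynomial of degree at most $k$. Since $Q$ has area $1/2$, there is a constant $C$ such that, for all $m'\ge1$, at most $Cm'$ lattice points of $m'Q$ lie outside $S_{m'}$.

For large $m$, put $r=\lceil\sqrt{Cm}\rceil$ and $m'=m-\lfloor k\rfloor r$. Let $\alpha\in\mathbb N_0^2$ satisfy $[\alpha]\le km'/\mu-(1+k)r$. The $(r+1)^2$ points of $\alpha+\{0,\dots,r\}^2$ lie in $m'\Delta$. One of them, say $\alpha+(i,j)$, therefore equals $\nu(p)$ for some $p\in\mathcal P_{m'}$.

The operator $\partial=\partial_x+\xi'(x)\partial_y$ acts on series in $(x,w)$ as $\partial_x$, and raises degrees by at most $\lfloor k\rfloor$. So $\partial^i\partial_y^jp$ belongs to $\mathcal P_m$ and has leading exponent $\alpha$. Hence $\sigma_m\ge km'/\mu-(1+k)r=km/\mu-O(\sqrt m)$. ∎

**Proof of Theorem 4.4.** Let $\Delta_r$ be the triangle with vertices $(0,0)$, $(F_{r+1}/F_r,0)$ and $(0,F_r/F_{r+1})$. It has area $1/2$.

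If $r\ge1$ and $\tau_r\le k<\tau_{r+1}$, Lemma 5.6 gives $\nu(p_r)=(F_{r+1},0)$ and $\nu(p_{r+1})=(0,F_r)$. For $r=0$, use $x$ and $y$ instead. The polygon $Q$ of Lemma 5.5 thus contains $\Delta_r$, and equality of areas gives $Q=\Delta_r$.

It remains to show that $m\Delta_r$ has exactly $D_m$ lattice points. Then $S_m=m\Delta_r\cap\mathbb Z^2$, and item 1 follows. The count is clear for $r=0$. For $r\ge1$, write $(a,b,c)=(F_{r-1},F_r,F_{r+1})$ and consider
$$
(i,j)\longmapsto(i,j)+(ai+cj-bm)_+\,(c,-a).
$$
This map preserves $ai+cj$ and is a bijection of $\mathbb Z^2$. It fixes the triangle with vertices $(0,0)$, $(mb/a,0)$ and $(0,mb/c)$. It is affine on the rest of $m\Delta_{r-1}$, and it sends $(0,ma/b)$ to $(mc/b,0)$ because $ac-b^2=1$. So it maps $m\Delta_{r-1}$ onto $m\Delta_r$, and the count follows by induction.

For $\phi^4\le k\le7$, the irreducible cubic $G$ has $v(G)=k+1\ge3\sqrt k$. Lemma 5.5 gives $\mu=(k+1)/3$, and Theorem 4.3 gives item 2. ∎

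**Proof of Theorem 4.5.** The case $m=0$ is immediate. For $m\ge1$, apply Lemma 5.7 with an irrational $W>\sqrt k\ge3$. We have
$$
(k/W^2)(i+W^2j)\le i+kj\le i+W^2j .
$$
By (5.4) and Lemma 5.1(d), a generic arc satisfies $\mu_m\le Wm$ and $\sigma_m\ge(k/W^2)(Wm-W^2-1)$. Letting $W$ decrease to $\sqrt k$ gives
$$
\mu_m\le\sqrt k\,m,\qquad\sigma_m\ge\sqrt k\,m-k-1 .
$$
Theorem 4.1 and Proposition 4.2 now give all the assertions. ∎

**Proof of Proposition 4.6.** One of the exponents $(0,0),\dots,(D_m,0)$ is missing from $S_m$, so $\sigma_m\le D_m$. At least $\sigma_m^d/(d!\prod_lk_l)$ exponents have weight less than $\sigma_m$, and they all lie in $S_m$. Since $D_m\le(m+d)^d/d!$, the second upper bound follows. By Lemma 5.1(d), it suffices to prove each item for one arc.

For item 1, take $\xi_l(x)=(1+x)^{N_l}-1-N_lx$ with $N_l=(m+1)^l$. By uniqueness of expansions in base $m+1$, the restriction of $\mathcal P_m$ to $w=0$ is spanned by $D_m$ distinct powers of $1+x$. By (V), its truncation to $1,x,\dots,x^{D_m-1}$ is bijective. These are all the monomials of weight less than $D_m$, so Lemma 5.1(a) applies.

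For item 2, monotonicity lets us assume that every $k_l$ equals $r^d$. Take $\xi_l(x)=x^{r^l}$, and put $y_0=x$ and $z_l=y_l-y_{l-1}^r$. Then $\operatorname{in}(y_l)=x^{r^l}$ and $\operatorname{in}(z_l)=w_l$.

Given $\alpha=(i,j)$, write $i=\sum_{l=0}^{d-1}i_lr^l$ with $0\le i_l<r$ for $l<d-1$. The polynomial $\prod_l y_l^{i_l}\prod_l z_l^{j_l}$ has leading exponent $\alpha$. Its degree is at most
$$
dr+i/r^{d-1}+r|j|=dr+[\alpha]/r^{d-1}.
$$
Every exponent of weight at most $r^{d-1}(m-dr)$ therefore lies in $S_m$. ∎
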